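# The Optimal Number of Perturbed Best Responses in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziwoki and Horčík showed that Gumbel-perturbed best responses find an $\varepsilon$-Nash equilibrium of a zero-sum game with at most $n$ pure strategies per player in $O(\log n/\varepsilon^2)$ expected iterations. We lower this bound to $O(\min\{n,\ \log(2+n\varepsilon^2)/\varepsilon^2\})$, using the same oracles in an algorithm that combines Fictitious Play with Double Oracle. A matching lower bound holds for every $n$ and every $\varepsilon$ below an absolute constant. We also answer their open question about Stochastic Double Oracle: in the worst case it needs linearly many iterations, whatever the perturbations are.

## Introduction

When a zero-sum game is too large to be written down, its Nash equilibria (NE) are usually approximated through a *best-response oracle* (BRO). Algorithms such as *Fictitious Play* (FP) (Brown 1951) and *Double Oracle* (DO) (McMahan, Gordon, and Blum 2003) work only with the pure strategies that the oracle returns. Their number of iterations therefore also measures how much of the game they have to generate.

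An ordinary BRO cannot guarantee a number of iterations logarithmic in the number of pure strategies $n$ (Hazan and Koren 2016). An oracle that adds noise to the utilities can. Dziwoki and Horčík (2025) proved that *Stochastic Fictitious Play* (SFP) reaches an $\varepsilon$-NE in $O(\log n/\varepsilon^2)$ expected iterations. They asked whether *Stochastic Double Oracle* (SDO), the perturbed version of DO, is logarithmic too.

This paper determines the worst-case number of iterations up to a constant factor. It is

$$T^*(n,\varepsilon)=\min\Big\{n,\ \frac{\ln(2+n\varepsilon^2)}{\varepsilon^2}\Big\}.$$

For instance, if $n=\varepsilon^{-2}\ln(1/\varepsilon)$, the bounds for SFP and DO are both of order $n$, whereas $T^*$ is of order $n\log\log n/\log n$. If $n\ge\varepsilon^{-2-c}$ for a fixed $c>0$, then $T^*$ has the order of the SFP bound, so no improvement is possible in that range.

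The upper bound is not a sharper analysis of SFP. It comes from a new algorithm, *Capped Fictitious Play* (CFP). Like SFP, it samples perturbed best responses to the accumulated play. Like DO, it solves subgames, and it uses them to stop the growth of the few largest regrets.

Finally, we construct a game on which SDO, from a suitable start, must collect every row before it reaches a fixed constant accuracy. This holds for any rule that supplies the new strategies.

## Related Work

Equilibria with support $O(\log n/\varepsilon^2)$ were found by Althöfer (1994) and Lipton and Young (1994). Grigoriadis and Khachiyan (1995) computed them by sampling from exponential weights, and Chen et al. (2023) obtained logarithmic bounds with a noisy optimization oracle. A black-box regret analysis cannot remove the factor $\log n$, because regret of order $\sqrt{T\log n}$ is unavoidable with $n$ experts (Cesa-Bianchi and Lugosi 2006).

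The *existence* of equilibria with support $O(T^*)$ follows from the discrepancy theorem of Spencer (1985) by repeated halving; see Dadush et al. (2018) and Reis and Rothvoss (2022). That argument starts from the whole matrix and an equilibrium that is already known. Our contribution is to attain the same bound while generating only $O(T^*)$ strategies. Klein and Young (2015) proved the support lower bound $\Omega(\log n/\varepsilon^2)$ for random games when $n$ is at least a sufficiently large power of $1/\varepsilon$. We use random games too, and cover all $n$.

Better dependence on $\varepsilon$ is known under other cost measures. Suggala and Netrapalli (2020) save rounds by making many perturbed calls in each round. With full matrix-vector products, $\tilde O(\varepsilon^{-2/3})$ queries suffice (Karmarkar, O'Carroll, and Sidford 2026), but each query involves all pure strategies. The lower bounds for DO by Zhang and Sandholm (2024) and Zhang et al. (2026) assume exact best responses and do not cover SDO.

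CFP borrows several ideas. Freezing a constraint when it reaches a threshold comes from Lovett and Meka (2015). Solving a random subproblem and adding its violators comes from Clarkson (1995). Our penalized subgame is a sampled form of an entropic proximal step (Nemirovski 2004). The analysis uses the sparsification argument for margins (Schapire et al. 1998) and the PAC-Bayesian change of measure (McAllester 1999; Catoni 2007).

## Background

We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. The sum of the components of a nonnegative vector $w$ is $|w|$.

A game is a matrix $M\in[0,1]^{m\times n}$. The row player minimizes $p^\top Mq$ and the column player maximizes it. The subgame with rows $R$ and columns $C$ is $M[R,C]$. A pair $\langle p,q\rangle$ is an $\varepsilon$-NE if neither player can gain more than $\varepsilon$ by deviating. Define

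$$\operatorname{gap}(p,q)=\max_j (M^\top p)_j-\min_i (Mq)_i .$$

A pair with gap at most $\varepsilon$ is an $\varepsilon$-NE, and an $\varepsilon$-NE has gap at most $2\varepsilon$.

For a nonnegative, not necessarily normalized vector $p$, the column player's BRO returns a maximizer of $(M^\top p)_j$ and the maximum. The perturbed oracle $\widetilde{\mathsf{BR}}_c(p)$ returns a maximizer of $(M^\top p)_j+\xi_j$, where the $\xi_j$ are fresh independent samples from the Gumbel distribution $G(0,\beta)$. The row player's oracles are dual. By the Gumbel-max trick,

$$P(\widetilde{\mathsf{BR}}_c(p)=j)\propto e^{(M^\top p)_j/\beta},\qquad P(\widetilde{\mathsf{BR}}_r(q)=i)\propto e^{-(Mq)_i/\beta}.\tag{1}$$

In particular, the response to the zero vector is uniform.

We call an algorithm *oracle-based* if it starts with at most one pure strategy per player, obtains all others as oracle answers, and makes $O(1)$ oracle calls per iteration. Its queries, the entries of $M$ it reads, and its output may involve only strategies already obtained. Computation on subgames is not charged. FP, DO, SFP, and SDO are all oracle-based. DO ends within $m+n$ iterations, since each iteration but the last adds a strategy.

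**Theorem 1** (Dziwoki and Horčík 2025). *Let $m\le n$. With suitable Gumbel perturbations and restarts, SFP finds an $\varepsilon$-NE in $O(\log n/\varepsilon^2)$ expected iterations.*

Besides the inequalities of Hoeffding, Chernoff, and Paley–Zygmund, we need three standard facts.

**Lemma 2.**

1. *(Gibbs variational principle.) For distributions $\mu,\mu_0$ on a countable set and bounded $f$, we have $E_\mu f\le \mathrm{KL}(\mu\|\mu_0)+\ln E_{\mu_0}e^f$. Equality holds for $\mu\propto\mu_0e^f$.*
2. *(Sauer 1972; Wenocur and Dudley 1981.) Let $h\ge d\ge1$. At most $h$ affine functions on an affine space of dimension at most $d$ realize at most $(eh/d)^d$ patterns of positive and nonpositive values.*
3. *(Blumer et al. 1989.) Consider a family of subsets of a finite probability space with VC dimension at most $d$, and $h\ge\max\{d,8/\rho\}$ independent samples. The probability that they miss some member of measure at least $\rho$ is at most $2(2eh/d)^d\,2^{-\rho h/2}$.*

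## Capped Fictitious Play

The exponential potential behind SFP shows, before it controls the largest regret, that only a few strategies have a large regret. CFP *freezes* these strategies: it plays so that their regrets cannot grow. This makes each player's move depend on the opponent's current samples, so the move might exploit sampling noise. We charge a penalty that pays for this dependence.

CFP has two positive integer parameters $K,\theta$ and uses perturbations from $G(0,2/\theta)$. Put

$$B=K\theta^2,\qquad N=K^2\theta^2,\qquad J=K\lceil\ln K\rceil,\qquad \Lambda=3+2(c_0+4)\lceil\ln K\rceil,$$

where $c_0$ is the absolute constant from Lemma 5. Until the proof of Theorem 7, we assume

$$K\ge K_0,\qquad \theta^2\ge K,\qquad m,n\le N\sqrt K,\tag{2}$$

where $K_0$ is a sufficiently large absolute constant.

The row player holds a *batch* of rows $i_1,\dots,i_B$, a set $F_r$ of *frozen* rows, and a *pool* $R$ of rows. Her *plan* is a triple $\alpha=(w,y,z)$ of nonnegative vectors with $|w|+|y|+|z|=1$. Here $w\in\mathbb R^B$, the vector $y\in\mathbb R^m$ is supported on $F_r$, and $z\in\mathbb R^m$ is supported on $R$. The mixed strategy and the penalty of the plan are

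$$p(\alpha)=\sum_{s=1}^B w_se_{i_s}+y+z,\qquad \Pi(\alpha)=\sum_{s=1}^Bw_s\ln\frac{Bw_s}{|w|}+|z|,$$

where terms with $w_s=0$ vanish. The penalty is continuous and nonnegative. It is convex because relative entropy is jointly convex. The column player's plans $\kappa$ are defined in the same way from a batch $j_1,\dots,j_B$, a frozen set $F_c$, and a pool $C$.

The *penalized subgame* is

$$\min_\alpha\max_\kappa\ \ \theta\,p(\alpha)^\top Mq(\kappa)+\Pi(\alpha)-\Pi(\kappa).$$

By the minimax theorem it has a saddle point $\langle\alpha,\kappa\rangle$. If its value is $\nu$, we set

$$x=\theta M^\top p(\alpha)+(\Pi(\alpha)-\nu)\mathbf 1,\qquad x'=-\theta Mq(\kappa)+(\Pi(\kappa)+\nu)\mathbf 1.\tag{3}$$

---

**Algorithm 1: Capped Fictitious Play**

1. Let $R$ and $C$ consist of the answers to $N$ calls of $\widetilde{\mathsf{BR}}_r(0)$ and $\widetilde{\mathsf{BR}}_c(0)$, respectively. Set $\bar p,\bar q,u,u'\gets0$.
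2. Repeat the following *epoch* $J$ times.
   - For $s\in[B]$, draw $i_s\gets\widetilde{\mathsf{BR}}_r(\bar q)$ and $j_s\gets\widetilde{\mathsf{BR}}_c(\bar p)$.
   - Set $F_r,F_c\gets\emptyset$, $\ X,X'\gets0$, and $t\gets1$.
   - While $t\le B$, solve the penalized subgame and execute the first applicable line:
     - **(a)** If $X+x/B$ has a component above $1+2t/B$, add the index of a largest component to $C$.
     - **(a′)** If the same holds for $X'+x'/B$, add such an index to $R$.
     - **(b)** If $u+(x-\Pi(\alpha)\mathbf 1)/B$ has a component above $\Lambda$, add the index of a largest component to $F_c$.
     - **(b′)** If the same holds for $u'+(x'-\Pi(\kappa)\mathbf 1)/B$, add such an index to $F_r$.
     - **(c)** Otherwise *accept*: replace $X,X',u,u'$ by the four vectors just tested, add $p(\alpha)/B$ to $\bar p$ and $q(\kappa)/B$ to $\bar q$, and increase $t$ by one.
3. Return $\langle\bar p/J,\ \bar q/J\rangle$.

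---

Let $V$ be the sum of $\nu/B$ over the accepted steps. Then (3) gives

$$u=\theta M^\top\bar p-V\mathbf 1,\qquad u'=V\mathbf 1-\theta M\bar q,\tag{4}$$

so $u$ and $u'$ play the role of regrets. The tested vectors are never formed explicitly. Up to scaling and a known additive constant, each is the payoff vector of a known nonnegative combination of generated strategies. Each test therefore takes one BRO call.

An *iteration* of CFP is either one pair of perturbed calls or one pass through the while loop. It uses at most four oracle calls, and CFP is oracle-based.

We state the next three lemmas for columns. Their versions for rows follow by passing to the game with entries $1-M(j,i)$.

**Lemma 3.** *The vector $x$ in (3) satisfies $x_j\le0$ for $j\in F_c$, $\ x_j\le1$ for $j\in C$, and $x_j\le\theta$ for all $j$. Moreover, $\frac1B\sum_s e^{x_{j_s}}\le1$.*

*Proof.* The saddle-point condition says that $x^\top q(\tilde\kappa)\le\Pi(\tilde\kappa)$ for every column plan $\tilde\kappa$. The plans with $y=e_j$ and with $z=e_j$ give the first two claims. Maximizing over the plans with $|w|=1$ and using the equality case of Lemma 2(1) gives the last claim. Hence some component of $x$ is nonpositive. Any two components differ by at most $\theta$, which gives the third claim. ∎

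The following two lemmas are proved in the Appendix. The first shows that the initial pool leaves few columns with a fast-growing regret.

**Lemma 4.** *Draw $N$ columns independently and uniformly. With probability at least $7/8$, the following holds for all $p\in\Delta_m$ and $b\in\mathbb R$. If $x=\theta M^\top p+b\mathbf 1$ is at most $1$ on the drawn columns, then $\sum_{j\in[n]}(x_j-2)_+\le4B$.*

The second transfers the last inequality of Lemma 3 from the batch to the distribution it was drawn from. Its error term contains no logarithm.

**Lemma 5.** *There is an absolute constant $c_0$ with the following property. Fix $\sigma\in\Delta_n$, rows $i_1,\dots,i_B$, and a set $H$ of at most $\theta^2/K$ rows. Draw $j_1,\dots,j_B$ independently from $\sigma$. With probability at least $1-e^{-\theta^2}$, the following holds for all $b\in\mathbb R$ and all plans $\alpha=(w,y,z)$ with $y$ supported on $H$ and $z$ of arbitrary support. If $x=\theta M^\top p(\alpha)+b\mathbf 1$ satisfies $\max_jx_j\le3$ and $\frac1B\sum_se^{x_{j_s}}\le1$, then*

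$$\sum_j\sigma_je^{x_j/2}\le1+\frac{\Pi(\alpha)}2+\frac{c_0}K .$$

**Lemma 6.** *Assume (2) and let $c_1=4c_0+22$. The output of CFP always has gap at most $c_1/\sqrt N$. With probability at least $1/2$, CFP stops within $21N\lceil\ln K\rceil$ iterations.*

*Proof.* Lines (b) and (b′) keep all components of $u$ and $u'$ at most $\Lambda$. At the end, $|\bar p|=|\bar q|=J$. By (4), the gap of the output is at most

$$\frac{2\Lambda}{\theta J}\le \frac{c_1}{K\theta}=\frac{c_1}{\sqrt N}.$$

It remains to count the iterations. With probability at least $3/4$, the conclusion of Lemma 4 holds for both initial pools. Assume that it does.

*Line (a).* Throughout an epoch, $X_j\le1+2(t-1)/B$ for all $j$. If (a) selects $j$, then $x_j>2$, so $j\notin C$ by Lemma 3. Thus no column is selected twice. Since $x_j\le\theta$, the selected column also satisfies

$$X_j-2(t-1)/B>1-\theta/B\ge1/2.$$

Hence the sum of $(x_j-2)_+/B$ over the accepted steps of this epoch is at least $1/2$. An epoch has at most $B$ accepted steps, so by Lemmas 3 and 4 these sums total at most $4B$ over all columns. Line (a) is therefore executed at most $8B$ times per epoch, and so is line (a′).

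*Line (b).* Define, at the start of an epoch,

$$H_c=\{j: u_j>\Lambda-3\},\qquad H_r=\{i:u'_i>\Lambda-3\}.$$

Both sets are determined before the batches are drawn. If (b) selects $j$, then $x_j>\Pi(\alpha)\ge0$, so $j\notin F_c$ by Lemma 3. Line (a) did not apply, so $X_j+x_j/B\le3$. As penalties are nonnegative, the tested value of $u_j$ exceeds its value at the start of the epoch by at most $3$. Thus $j\in H_c$. Consequently $F_c\subseteq H_c$, and (b) is executed at most $|H_c|$ times in the epoch. The same holds for rows.

*The potentials.* Let $Z=\sum_je^{u_j/2}$ and $Z'=\sum_ie^{u'_i/2}$. We show by induction that after $k$ epochs

$$Z,Z'\le N\sqrt K\,e^{c_0k/K},\tag{5}$$

unless an application of Lemma 5 has failed. For $k=0$, this is part of (2). Suppose that (5) holds for some $k<J$. In the next epoch,

$$|H_c|,|H_r|\le N\sqrt K\,e^{c_0\lceil\ln K\rceil-(\Lambda-3)/2}\le NK^{-7/2}\le\theta^2/K .$$

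By (1) and (4), the column batch is drawn from $\sigma_j=e^{u_j/2}/Z$. Given the earlier epochs, it is independent of the row batch. We may therefore condition on the earlier epochs and the row batch, and apply Lemma 5 with $H=H_r$.

Let $\bar\alpha$ be the average of the $B$ row plans accepted in the epoch, and let $\bar\Pi$ be the average of their penalties. The frozen part of $\bar\alpha$ is supported on $H_r$, and $\Pi(\bar\alpha)\le\bar\Pi$ by convexity.

The final $X$ is the average of the accepted vectors $x$, so it has the form $\theta M^\top p(\bar\alpha)+b\mathbf 1$. Its components are at most $3$. Lemma 3 and convexity give $\frac1B\sum_se^{X_{j_s}}\le1$. The epoch changes $u$ by $X-\bar\Pi\mathbf 1$, so by Lemma 5 it multiplies $Z$ by

$$e^{-\bar\Pi/2}\sum_j\sigma_je^{X_j/2}\le e^{-\bar\Pi/2}\Big(1+\frac{\bar\Pi}2+\frac{c_0}K\Big)\le e^{c_0/K}.$$

The argument for $Z'$ is symmetric, which completes the induction.

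The probability that one of the $2J$ applications of Lemma 5 fails is at most $2Je^{-K}\le1/4$. Thus, with probability at least $1/2$, the number of iterations is at most

$$N+J\,(B+B+16B+2\theta^2/K)\le N+20JB\le21N\lceil\ln K\rceil.\qquad∎$$

**Theorem 7.** *Let $M\in[0,1]^{m\times n}$ with $m\le n$, and let $0<\varepsilon\le1$. An oracle-based algorithm with Gumbel perturbations finds an $\varepsilon$-NE of $M$ in*

$$O\Big(\min\Big\{n,\ \frac{\log(2+n\varepsilon^2)}{\varepsilon^2}\Big\}\Big)$$

*expected iterations.*

*Proof.* DO gives the bound $O(n)$, so it suffices to attain the second term. Put

$$N_0=(c_1/\varepsilon)^2,\qquad K=\big\lceil\max\{K_0,(n/N_0)^2\}\big\rceil,\qquad\theta=\big\lceil\sqrt{N_0}/K\big\rceil.$$

Then $\ln K=O(\log(2+n\varepsilon^2))$, $\ N_0\le N$, and $n\le N_0\sqrt K$.

If $\theta^2<K$, then $N<K^3$ and so $n\le K^4$. In this case $\log n=O(\log(2+n\varepsilon^2))$, and Theorem 1 gives the claim.

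Otherwise (2) holds. Moreover $\theta\ge2$, so $\theta\le2\sqrt{N_0}/K$ and $N\le4N_0$. Run CFP, and restart it whenever it exceeds $21N\lceil\ln K\rceil$ iterations. By Lemma 6, the expected number of runs is at most two, and the output has gap at most $c_1/\sqrt{N_0}=\varepsilon$. ∎

## Lower Bound

After $T$ iterations, an oracle-based algorithm knows $O(T)$ strategies. The next theorem therefore shows that Theorem 7 is optimal.

**Theorem 8.** *There is $c>0$ such that for all $n\ge1$ and $0<\varepsilon\le c$, some game in $\{0,1\}^{n\times n}$ has no $\varepsilon$-NE whose row strategy uses at most $c\,T^*(n,\varepsilon)$ rows.*

*Proof.* Let $c$ be sufficiently small and put $s=\lfloor cT^*\rfloor$. We may assume $s\ge1$. The ratio $n/s\ge1/c$ is large. Set

$$L=\min\{s,\lfloor\tfrac15\ln(n/s)\rfloor\},\qquad \rho=11^{-L},\qquad t_0=\sqrt{7L/n},\qquad t_1=\sqrt{L/(8s)}.$$

Then $L\ge1$, $\ \rho\ge\sqrt{s/n}$, and $t_0\le t_1/2$.

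Let $\xi$ be uniform in $\{-1,1\}^n$, and let $p\in\Delta_n$ be supported on a set $S$ of size $s$. Split $S$ into $L$ blocks of size at most $2s/L$, and let $p^{(k)}$ be the restriction of $p$ to the $k$-th block. The fourth moment of $\xi^\top p^{(k)}$ is at most $3\|p^{(k)}\|_2^4$. The Paley–Zygmund inequality and symmetry give

$$P\big(\xi^\top p^{(k)}\ge\|p^{(k)}\|_2/2\big)\ge3/32>1/11.$$

The blocks are independent and $\sum_k\|p^{(k)}\|_2\ge\sqrt{L/(2s)}$. Hence $P(\xi^\top p\ge t_1)\ge\rho$.

Call $\xi$ *regular* if the mean of its components is at most $t_0$. By Hoeffding's inequality, this fails with probability at most $e^{-7L/2}\le\rho/2$. So each set $\{\xi\text{ regular}:\xi^\top p\ge t_1\}$ has measure at least $\rho/2$. For fixed $S$, these sets have VC dimension at most $s+1$. By Lemma 2(3) and a union bound over $S$, the probability that $n$ independent copies of $\xi$ miss one of them is at most

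$$\exp\big(O(s\ln(n/s))-\Omega(\sqrt{sn})\big)<1.$$

Take $n$ vectors that miss none of the sets as the columns of a game, and replace each irregular column by $-\mathbf 1$. The uniform row strategy shows that the value is at most $t_0$. Every $p$ with at most $s$ rows concedes at least $t_1$. After rescaling the entries to $\{0,1\}$, any pair containing such a $p$ has gap at least $t_1/4$.

It remains to check $t_1/4>2\varepsilon$, that is, $L>512s\varepsilon^2$. This is clear if $L=s$. Otherwise, put $a=n\varepsilon^2$. Then

$$n/s\ge c^{-1}\max\{1,a/\ln(2+a)\}\ge\sqrt{2+a},$$

so $L\ge\frac1{10}\ln(n/s)\ge\frac1{20}\ln(2+a)$. On the other hand, $s\varepsilon^2\le c\ln(2+a)$. ∎

## Stochastic Double Oracle

SDO keeps sets $R,C$, initialized with one given strategy each. An iteration computes an exact NE of $M[R,C]$ and adds one perturbed best response to each set. The algorithm stops when the computed NE has gap at most $\varepsilon$ in $M$. In the following game, the subgame equilibria stay exploitable until all rows are present.

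**Example 1.** Let $n\ge2$. The game $W$ has rows $1,\dots,n$ and columns $*,0,1,\dots,n$. Column $*$ is zero. Given $p\in\Delta_n$, put $p_0=1/2$ and $p_{n+1}=0$. Column $j\in\{0,\dots,n\}$ pays

$$p_j-2p_{j+1}.$$

Equivalently, the loss of row $i$ against a mixed strategy $q$ is $q_0/2+q_i-2q_{i-1}$. For $0<\delta\le1/n$, define $W_\delta(i,j)=W(i,j)-\delta i$. Its entries lie in $[-3,1]$. Let $M_\delta$ be the game with entries $(W_\delta(i,j)+3)/4$.

**Theorem 9.** *For every $n\ge2$, there is $\delta>0$ such that SDO on $M_\delta$, started with column $*$ and any row, needs at least $n$ iterations for every $\varepsilon\le1/44$. This holds for all perturbations and all choices of subgame equilibria.*

*Proof.* An iteration adds at most one row. It is thus enough to find $\delta$ such that, whenever $R\ne[n]$ and $*\in C$, every NE of $W_\delta[R,C]$ has gap greater than $g=1/11$ in $W_\delta$.

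Suppose there are counterexamples for a sequence $\delta\to0$. Pass to a subsequence on which $R,C$ are fixed and the equilibria $\langle p^\delta,q^\delta\rangle$ converge. The limit $\langle p,q\rangle$ is an NE of $W[R,C]$ with gap at most $g$ in $W$. Let $v$ be the value of $W[R,C]$. We have $v\ge0$ because $*\in C$. The bound on the gap yields

$$p_j-2p_{j+1}\le v+g\quad(0\le j\le n),\qquad q_0/2+q_i-2q_{i-1}\ge v-g\quad(1\le i\le n).\tag{6}$$

Write $I(p)=\sum_iip_i$. If $\tilde p$ is optimal in $W[R,C]$, then the optimality of $p^\delta$ in $W_\delta[R,C]$ gives $v-\delta I(p^\delta)\le v-\delta I(\tilde p)$. Therefore $p$ maximizes $I$ among the optimal row strategies of $W[R,C]$.

*Case $v=0$.* Let $\ell$ be the last row in the support of $p$. Column $\ell$ pays $p_\ell>0$, so $\ell\notin C$. Suppose that $p_i>p_{i-1}/2$ for some $1\le i<\ell$. Moving mass from row $i$ to row $\ell$ can raise only the payoffs of columns $i-1$ and $\ell$. The former is negative, and the latter column is not in $C$. A small move thus preserves optimality and increases $I$, which is impossible.

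Hence $p_i\le2^{-i-1}$ for $1\le i<\ell$, and so $p_\ell\ge1/2$. This contradicts (6) for $j=\ell$.

*Case $v>0$.* Every column in the support of $q$ pays $v$. Thus $q_*=0$, and $q_j>0$ implies $p_j>0$. Let $r\ge0$ be the least index with $p_{r+1}=0$. Then $r<n$ because $R\ne[n]$, and $q_{r+1}=0$.

Rows $1,\dots,r$ have loss $v$, so $q_i=2q_{i-1}-q_0/2+v$ for $1\le i\le r$. By induction, $q_i\ge\frac32q_{i-1}\ge q_0$ for these $i$. Now (6) for row $r+1$ gives $v+\frac32q_r\le g$. Hence

$$Q:=q_0+\dots+q_r\le3q_r\le2(g-v).$$

Since $p_{r+1}=0$, we can rearrange

$$v(1-Q)=\sum_{j>r}q_j(p_j-2p_{j+1})=\sum_{i>r}p_i(q_i-2q_{i-1})=(v-q_0/2)\sum_{i>r}p_i .$$

It follows that $\sum_{i>r}p_i\ge1-Q$. Thus $p_1\le Q$; for $r=0$ this holds because $p_1=0$. Finally, (6) for column $0$ gives $1/2\le2Q+v+g\le5g$, a contradiction. ∎

## Conclusions

With perturbed best responses, $\Theta(\min\{n,\log(2+n\varepsilon^2)/\varepsilon^2\})$ iterations are necessary and sufficient for an oracle-based algorithm to find an $\varepsilon$-NE of an $n\times n$ game in the worst case. SDO cannot attain this rate with any perturbations. CFP has large constants and solves a convex-concave subgame in every pass of its loop. We do not know whether an algorithm as simple as SFP, with no subgame solving, achieves the optimal bound.

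## Appendix

Both proofs assume (2).

**Proof of Lemma 4.** Fix an integer $\ell\ge0$ with $\gamma=2^\ell/\theta\le1$. Put

$$D=N\gamma^2=4^\ell K^2,\qquad\rho=D^{-3/4},\qquad s=\lceil8\gamma^{-2}\ln D\rceil .$$

Note that $K^2\le D\le N$. Let $\mathcal S$ be the family of sets $\{j:(M^\top\tilde p)_j>a'\}$, where $\tilde p$ is an average of $s$ basis vectors and $a'\in[0,1]$ is a multiple of $\gamma/2$. Since $m/s\le m\gamma^2\le D^2$,

$$\ln|\mathcal S|\le\ln\binom{m+s}{s}+\ln(2/\gamma+1)=O(s\ln D)=O\big(N(\ln D)^2/D\big).$$

For large $K_0$, this is at most $\rho N/32$. By Chernoff's inequality, a fixed set of at least $\rho n/2$ columns receives fewer than $\rho N/4$ draws with probability at most $e^{-\rho N/16}$. So this happens to some member of $\mathcal S$ with probability at most $e^{-\rho N/32}\le e^{-N^{1/4}/32}$. There are at most $N$ values of $\ell$, and $Ne^{-N^{1/4}/32}\le1/8$. Assume from now on that it happens for no $\ell$.

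Given $p$, let $a$ be the maximum of $(M^\top p)_j$ over the drawn columns. We claim that at most $\rho n$ columns satisfy $(M^\top p)_j>a+\gamma$. Suppose otherwise. Then $a+\gamma<1$.

Let $\tilde p$ be the empirical distribution of $s$ independent samples from $p$. Call $j$ *bad* if $|(M^\top\tilde p-M^\top p)_j|>\gamma/4$. By Hoeffding's inequality, each $j$ is bad with probability at most $2/D$. So we can fix $\tilde p$ for which the bad columns make up at most a fraction $4/D$ of all columns and at most a fraction $4/D$ of the draws.

Choose a multiple $a'$ of $\gamma/2$ in $[a+\gamma/4,\,a+3\gamma/4]$. The corresponding member of $\mathcal S$ contains every column that exceeds $a+\gamma$ and is not bad. Hence it has at least $(\rho-4/D)n\ge\rho n/2$ columns. All drawn columns in it are bad, so it receives at most $4N/D<\rho N/4$ draws. This contradiction proves the claim.

The hypothesis on $x$ gives $x_j-1\le\theta((M^\top p)_j-a)$. By the claim, the number of columns with $x_j-1>2^\ell$ is at most $\rho n\le 2^{-3\ell/2}B$. For $2^\ell>\theta$ there are none. Therefore

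$$\sum_j(x_j-2)_+\le\sum_{\ell\ge0}2^\ell\,\big|\{j:x_j-1>2^\ell\}\big|\le B\sum_{\ell\ge0}2^{-\ell/2}\le4B.\qquad∎$$

**Proof of Lemma 5.** Fix a nondecreasing $C^2$ function $g:\mathbb R\to[-1,1]$ with bounded first and second derivatives such that $g(t)=(e^t-1)/32$ for $t\le3$. Let $\psi=1-e^{-g}$, let $c_2$ bound $|g''|$ and $|\psi''|$, and put $L=32(1+c_2)$.

For $t\le3$ and $r=e^{t/2}-1$, we have $g(t)=(2r+r^2)/32$ and $(2+r)^2\le32$. Hence $\psi(t)\ge g(t)-g(t)^2\ge r/16$. Define

$$\Gamma(x)=\sum_j\sigma_j\psi(x_j)-\frac1B\sum_sg(x_{j_s}).$$

If $x$ satisfies the hypotheses of the lemma, the last sum is nonpositive, and so

$$\sum_j\sigma_je^{x_j/2}\le1+16\,\Gamma(x).\tag{7}$$

For any fixed $x\in\mathbb R^n$ and $A=\sum_j\sigma_je^{-g(x_j)}$, independence of the draws gives

$$E\,e^{B\Gamma(x)}=(Ae^{1-A})^B\le1.\tag{8}$$

*A bound on affine spaces.* Let $\omega=(k,l)$ range over pairs of nonnegative integer vectors $k\in\mathbb Z^B$ and $l\in\mathbb Z^m$. Put

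$$p_\omega=\frac LB\sum_sk_se_{i_s}+\frac{l}{L\theta^2}.$$

Let $Y$ be the linear span of $\mathbf 1$, $\ M^\top\sum_se_{i_s}$, and the vectors $M^\top e_i$ for $i\in H$. Its dimension is at most $d=\lfloor\theta^2/K\rfloor+2$, and $\theta^2/K\le d\le3\theta^2/K$. Let $\Gamma_\omega$ be the supremum of $\Gamma$ on the affine space $\theta M^\top p_\omega+Y$.

At most $2K$ thresholds divide $\mathbb R$ into intervals on which $g$ varies by at most $1/K$. Classify the points of the affine space by the intervals containing their components. This involves at most $2Kn\le2\theta^2K^{7/2}$ affine functions. By Lemma 2(2), the number of classes is at most $(2eK^{9/2})^{3\theta^2/K}\le e^{\theta^2}$.

The classes do not depend on the draws, and $\Gamma$ varies by at most $(e+1)/K\le4/K$ on each. Applying (8) to one representative per class gives

$$E\,e^{B\Gamma_\omega}\le e^{\theta^2+4B/K}=e^{5\theta^2}.$$

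Let $\mu_0$ be the product distribution on $\omega$ under which each $k_s$ is Poisson with mean $1/L$ and $P(l_i=h)=(1-K^{-3})K^{-3h}$ for $h\ge0$. By Markov's inequality, $E_{\mu_0}e^{B\Gamma_\omega}\le e^{6\theta^2}$ with probability at least $1-e^{-\theta^2}$. On this event, Lemma 2(1) gives, for every distribution $\mu$,

$$E_\mu\Gamma_\omega\le\frac{\mathrm{KL}(\mu\|\mu_0)}B+\frac6K.\tag{9}$$

*Rounding a plan.* Take any $\alpha=(w,y,z)$ and $x$ as in the lemma. Put $\bar w_s=w_s+(1-|w|)/B$, so that $\bar w\in\Delta_B$. Let $\mu$ be the product distribution under which $k_s$ is Poisson with mean $B\bar w_s/L$, and $l_i$ is the unbiased random rounding of $L\theta^2z_i$ to an adjacent integer. Define

$$\zeta=\theta M^\top\Big(p_\omega-\sum_s\bar w_se_{i_s}-z\Big).$$

Then $x+\zeta\in\theta M^\top p_\omega+Y$ and $E_\mu\zeta=0$. The entries of $M$ lie in $[0,1]$, and the variance of each $k_s$ and $l_i$ is at most its mean. Thus

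$$E_\mu\zeta_j^2\le\frac{\theta^2L}B+\frac{|z|}L=\frac LK+\frac{|z|}L .$$

Taylor's theorem, applied to $g$ and $\psi$, now gives

$$\Gamma(x)\le E_\mu\Gamma_\omega+c_2\Big(\frac LK+\frac{|z|}L\Big).\tag{10}$$

By convexity of relative entropy, the Poisson coordinates contribute

$$\frac BL\sum_s\bar w_s\ln(B\bar w_s)\le\frac BL\sum_sw_s\ln\frac{Bw_s}{|w|}$$

to $\mathrm{KL}(\mu\|\mu_0)$. The contribution of $l$ is at most its cross-entropy, which equals

$$-m\ln(1-K^{-3})+3L\theta^2|z|\ln K\le\theta^2+\frac BL|z| .$$

Here we used $m\le\theta^2K^{5/2}$ and $K\ge3L^2\ln K$. Altogether,

$$\frac{\mathrm{KL}(\mu\|\mu_0)}B\le\frac{\Pi(\alpha)}L+\frac1K.$$

Combining this with (9), (10), and $|z|\le\Pi(\alpha)$, we obtain

$$\Gamma(x)\le\frac{(1+c_2)\Pi(\alpha)}L+\frac{7+c_2L}K=\frac{\Pi(\alpha)}{32}+\frac{7+c_2L}K .$$

By (7), the lemma holds with $c_0=16(7+c_2L)$. ∎
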